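# The Limits of the Online Learning Approach to Generative Adversarial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Grnarova et al. (2017) reduced the search for a mixed equilibrium of a Generative Adversarial Network (GAN) to offline optimization when the discriminator is a single logistic or probit neuron. They asked whether richer architectures admit the same guarantee. We show that their concavity condition is necessary. Let the discriminator be one neuron with $n$ weights and any activation $h$ whose logit is Lipschitz. Unless both $\log h$ and $\log(1-h)$ are concave, an equilibrium of inverse-polynomial accuracy has oracle cost $n^{\Omega(\sqrt n)}$, even with exact best responses for both players. This is tight: oracle cost $n^{O(\sqrt n)}$ suffices for every polynomially bounded architecture with $n$ discriminator parameters. When the generator is given explicitly, the problem is PLS-hard for the same activations, on games where both players have polynomial-time exact best responses.

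## 1 Introduction

A GAN (Goodfellow et al., 2014) trains a generator $G_u$, $u\in\mathcal K_1$, against a discriminator $h_v$, $v\in\mathcal K_2\subset\mathbb R^n$. The former minimizes and the latter maximizes

$$M(u,v)=\tfrac12\,\mathbb E_{x\sim p_{\rm data}}\log h_v(x)+\tfrac12\,\mathbb E_{z\sim p_z}\log\big(1-h_v(G_u(z))\big).\tag{1}$$

Training even one network can be hard. To isolate the difficulty caused by the game, one grants an oracle that trains a network to global optimality against a fixed mixture of opponents. With such an oracle for the generator, the Chekhov GAN algorithm of Grnarova et al. (2017) finds an $O(1/\sqrt T)$-approximate mixed equilibrium in $T$ rounds. It requires $\mathcal K_2$ to be convex, and $M$ to be Lipschitz and *semi-concave*, meaning concave in $v$. Semi-concavity holds for *semi-shallow* GANs, whose discriminator is one neuron, if the activation $h$ makes both $\log h$ and $\log(1-h)$ concave.

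Extending this guarantee to other architectures was left open. We study two questions: **1) Which discriminators allow an efficient reduction from equilibria to best responses? 2) What does an equilibrium cost for the others?**

For one neuron we obtain a complete classification. At inverse-polynomial accuracy, the worst-case oracle cost is polynomial if both logarithms are concave, and is $n^{\Theta(\sqrt n)}$ otherwise. Placing a single ReLU or tanh unit before the output sigmoid already gives the second case. Our upper bound holds for deep discriminators too, so this one unit is as hard as any polynomially bounded architecture, up to the constant in the exponent. We also prove PLS-hardness when nothing about the game is hidden.

Section 2 reviews earlier work and fixes the oracle model. Section 3 states the results, and Section 4 proves them.

## 2 Background & Related Work

### 2.1 GANs

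**Equilibria:** Arora et al. (2017) proved that small mixtures of networks can form approximate equilibria. Daskalakis et al. (2021) and Bernasconi et al. (2026) proved hardness of finding *local* equilibria of general smooth objectives. Their lower bounds do not allow global optimization oracles.

**Hard distributions:** Our generators output distributions whose projections agree except near hidden directions. This idea comes from learning theory (Diakonikolas et al., 2017; Bruna et al., 2021), where periodic structure is also used to defeat neural networks (Song et al., 2017). Detecting proximity to a lattice by averaging over its dual is due to Aharonov and Regev (2005). We need the projections to agree exactly, because an exact oracle can exploit arbitrarily small differences.

### 2.2 Online Learning

**Plain oracles:** Hazan and Koren (2016) showed that $N\times N$ games with best-response oracles take $\tilde\Theta(\sqrt N)$ time. In their hard games a best response makes one step of local search, and we borrow this idea. Their payoff matrices are not tied to a discriminator architecture, and Theorem 3 shows that a $2^{\Omega(n)}$ oracle bound is false for polynomially bounded GANs. Assos et al. (2023) solve infinite games with the same oracles. Their bounds are exponential in $1/\varepsilon^2$ and in a combinatorial dimension of the game.

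**Stronger oracles:** Polynomially many calls suffice in every Lipschitz game if the oracle also accepts a linear perturbation of the objective (Agarwal et al., 2019; Suggala and Netrapalli, 2020). Okoroafor et al. (2026) treat structured games with an oracle that accepts arbitrarily weighted samples. Theorem 2 shows that perturbed oracles can be much harder to implement than plain ones, already for one-neuron GANs.

### 2.3 Zero-sum Games

All mixtures below have finite support, and $M$ is extended to them by expectation.

**Definition 1.** A pair $(\mu,\nu)$ is an *$\varepsilon$-mixed Nash equilibrium* ($\varepsilon$-MNE) if
$$\max_v M(\mu,v)-\varepsilon\le M(\mu,\nu)\le\min_u M(u,\nu)+\varepsilon .$$

**Oracle model:** An algorithm knows $\mathcal K_1$, $\mathcal K_2$ and the discriminator architecture. It may ask two kinds of query.

- A *first-order query* at $(u,v)$ returns $M(u,v)$ and its first partial derivatives, where they exist.
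- A *best-response query* lists a mixture for either player and returns an exact best response of the other.

As in Hazan and Koren (2016), the oracles and their tie-breaking are part of the instance. The *cost* is the number of pure strategies listed in all queries and in the output, counted with repetition. Computation between queries is free. Fictitious play, double oracle and exact gradient methods fit this model. So does Chekhov GAN, whose $T$ rounds cost $O(T^2)$.

## 3 The Cost of an Equilibrium in GANs

### 3.1 One-neuron GANs

An *activation* is a function $h=\sigma\circ\rho$, where $\sigma$ is the sigmoid and $\rho:\mathbb R\to\mathbb R$ is Lipschitz. Then $\log h$ and $\log(1-h)$ are Lipschitz. Borrowing a term from Dümbgen et al. (2017), we call $h$ *bi-log-concave* if both are concave.

A *one-neuron GAN* has the discriminator
$$h_v(x)=h(\bar v^\top x),\qquad \bar v=(1,v),\qquad x=(x_0,\dots,x_n).$$
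Throughout, $c>0$ and the constants in $O(\cdot)$ depend only on $h$, and $c$ may change between occurrences.

Most hidden units destroy bi-log-concavity. If $\rho$ is nonconstant and bounded below, as are ReLU, softplus and tanh, then $\log h$ is bounded and nonconstant, so it is not concave. The same holds for a sigmoid clipped away from zero. A leaky ReLU gives $\log h$ a convex kink.

**Theorem 1.** *Let $h$ be an activation that is not bi-log-concave. For every large $n$ there is a family of one-neuron GANs with the following properties.*

1. *They share the data distribution, a cube $\mathcal K_1$, and a polytope $\mathcal K_2\subset\mathbb R^n$ of diameter at most $n$.*
2. *Each has an $O(1)$-Lipschitz objective and a pure equilibrium.*
3. *Every randomized algorithm that finds a $cn^{-5}$-MNE of each of them with probability $2/3$ has worst-case cost at least $n^{(1/2-o(1))\sqrt n}$.*

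*Proof sketch.* We embed a game in which the player with the higher level wins. A discriminator proves its level by carrying secret keys in its weights. The generator tests for these keys by outputting a noisy random codeword, whose projection changes only if the weights satisfy a linear system. The failure of concavity pushes optimal weights to the vertices of $\mathcal K_2$. Both players then have exact best responses that advance by at most one level. ∎

**Remark:** Freezing weights is a convex constraint. The guarantee of Grnarova et al., which covers every convex $\mathcal K_2$, therefore fails for every network that can be restricted to such a neuron.

A nearly equal bound holds when every weight is trained under plain weight clipping (see Appendix A.2).

**Proposition 1.** *For infinitely many $n$, finding a $cn^{-5/2}$-MNE with probability $2/3$ has worst-case cost $2^{\Omega(\sqrt{n\log n})}$ for each of these discriminators:*

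- *(a) $h(\bar v^\top x)$ with $\bar v\in[-1,1]^{n+1}$, where $h$ is any nondecreasing activation that is not bi-log-concave;*
- *(b) $\sigma(a\max\{\bar v^\top x,0\}+b)$ with $(\bar v,a,b)\in[-1,1]^{n+3}$.*

### 3.2 Explicit Generators

The oracle model hides the generator's code and samples. Revealing them does not restore efficiency. Recall the PLS-complete problem Local-Opt (Johnson et al., 1988): given circuits $\mathrm{next}$ and $\mathrm{val}$ on bit strings, find $y$ with $\mathrm{val}(\mathrm{next}(y))\le\mathrm{val}(y)$.

**Theorem 2.** *Let $h$ be an activation that is not bi-log-concave. Every Local-Opt instance can be converted in polynomial time into a one-neuron GAN with $\mathcal K_2=[-1,1]^n$ and an $O(1)$-Lipschitz objective, such that:*

1. *The generator is an explicit circuit, and $p_{\rm data},p_z$ depend only on $h$ and the dimensions of the instance.*
2. *Both players can compute exact best responses to any mixture in polynomial time.*
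3. *Any $cn^{-5/2}$-MNE yields a solution of the instance in polynomial time.*

**Remark:** Efficient linearly perturbed oracles for these games would, by Agarwal et al. (2019), solve all of PLS in randomized polynomial time.

### 3.3 Arbitrary Architectures

Now let $h_v:\mathbb R^d\to(0,1)$ be any discriminator, and assume that best responses exist. We say that the GAN has *size* $\Lambda\ge2$ if:

- $n,d\le\Lambda$, and $\|v\|\le\Lambda$ on $\mathcal K_2$;
- each $M(u,\cdot)$ is $\Lambda$-Lipschitz;
- $\log h_v(x)$ and $\log(1-h_v(x))$ are $\Lambda$-Lipschitz in $x$, and at least $-\Lambda$ at $x=0$;
- $\mathbb E\|x\|^2\le\Lambda^2$ under the data and under every generator.

**Theorem 3.** *Given $\Lambda$ and $\varepsilon\in(0,1]$, a deterministic algorithm finds an $\varepsilon$-MNE of any GAN of size $\Lambda$ at cost $(\Lambda/\varepsilon)^{O(\sqrt n)}$.*

*Proof sketch.* A generator mixture that resists a representative sample of discriminators is vulnerable only to a small fraction of them. This vulnerable set is unknown but has a short description. We guess it by majority vote and defend against the guess recursively. A best response outside the guess eliminates half of the remaining descriptions. Recursion depth $\sqrt n$ balances the sample size against the number of calls. ∎

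The recursion combines sampling of constraints, as in Clarkson (1995), with the halving algorithm (Littlestone, 1988).

The games of Theorem 1 have size polynomial in $n$. Together with the theorem of Grnarova et al., this gives the classification.

**Corollary 1.** *Fix an activation $h$, and let $\Lambda$ and $1/\varepsilon$ be sufficiently large fixed powers of $n$. The worst-case cost of an $\varepsilon$-MNE in one-neuron GANs of size $\Lambda$ with convex $\mathcal K_2$ is polynomial if $h$ is bi-log-concave, and is $n^{\Theta(\sqrt n)}$ otherwise.*

## 4 Analysis

Both lower bounds use one embedding. Fix positive integers $n,R,k$, and put $q=8R$ and $\mathcal Z=\mathbb Z^n\cap[-R,R]^n$. A set is *linear* if it equals $\{s\in\mathcal Z:A\bar s\equiv0\pmod q\}$ for an integer matrix $A$, where $\bar s=(1,s)$. The empty set is linear.

**Definition 2.** A *ladder* consists of:

- a set $P\subseteq\mathcal Z$ whose points are signed coordinate permutations of one another;
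- sets $S_0\supseteq\dots\supseteq S_N=\emptyset$, each a disjoint union of $k$ linear sets, with $S_{N-1}\cap P\neq\emptyset$;
- a map $\mathrm{lev}:\{\pm1\}^m\to\{0,\dots,N\}$ from *names* to *levels* that attains $N$.

The name of $u\in[-1,1]^m$ is $\operatorname{sgn}u$, with $\operatorname{sgn}0=1$. Let $t(u)$ equal $\mathrm{lev}(\operatorname{sgn}u)$ with probability $\max\{0,2\min_l|u_l|-1\}$, and $0$ otherwise. Write $\lfloor v\rceil$ for the integer vector nearest to $v$, with any fixed rule for ties.

**Lemma 1.** *Suppose the activation $h$ is not bi-log-concave. Every ladder has a one-neuron GAN with $\mathcal K_1=[-1,1]^m$, $\mathcal K_2=\operatorname{conv}P$, and an $O(1)$-Lipschitz objective satisfying*
$$M(u,v)=B(v)+\beta(v)\Pr\big[\lfloor v\rceil\in S_{t(u)}\big]\qquad\text{for }\|v\|_\infty<R+\tfrac12.\tag{2}$$
*Here $B$, $\beta$ and $p_{\rm data}$ depend only on $h,n,R,k$, and:*

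- *(a) $\beta\ge0$, and $\beta(v)=0$ unless $\|v-\lfloor v\rceil\|_\infty\le1/4$.*
- *(b) On $P$, the functions $B$ and $\beta$ take constant values $B^*$ and $\Delta\ge c/(kn^{3/2}R^5)$.*
- *(c) For each $v\in\mathcal K_2$, some $s\in P$ has $M(u,s)\ge M(u,v)$ for all $u$.*

The proof is in Section 4.4. Three consequences follow directly.

**(D)** Given a generator mixture, let $t$ be the highest level below $N$ among its names, or $0$ if there is none. Every point of $P\cap S_t$ is a best response, by (b), (c) and nesting.

**(G)** Given a discriminator mixture, suppose that $S_t$ contains none of its rounded points. Every name of level $t$ is a best response, since $\beta\ge0$.

**(E)** A name of level $N$ and any point of $P$ form a pure equilibrium of value $B^*$. If $\mu$ contains no generator whose name has level $N$, then $\max_vM(\mu,v)=B^*+\Delta$, whereas $\min_uM(u,\nu)\le B^*$ for every $\nu$. So every $\varepsilon$-MNE with $\varepsilon<\Delta/2$ contains such a generator.

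### 4.1 Proof of Theorem 1

**The ladder:** Let $r=\lfloor\sqrt n\rfloor$. We may assume $n=r^2$ by padding with zero coordinates. Let $P_0$ consist of all permutations of $(1,\dots,r)$, and put $P=P_0^r$ and $R=r$. Fix $r$ disjoint subsets of $P_0$, each of size $Q=\lfloor|P_0|/r\rfloor$.

Take the complete $r$-ary tree of depth $r$, and number its leaves $1,\dots,N=r^r$ from left to right. Each node that is an $a$-th child receives an independent uniform *key* from the $a$-th subset.

Split $s\in\mathcal Z$ into $r$ blocks. It *matches* a node of depth $\ell\ge1$ if its first $\ell$ blocks are the keys on the path to that node. Its *rank* is the first leaf under the deepest node it matches, or $0$ if it matches none. The keys on the path to leaf $t$ form a point $s^{(t)}\in P$ of rank $t$.

Let $S_t$ be the set of points of rank greater than $t$. A point lies in $S_0$ exactly when it matches a child of the root. For $t\ge1$, it lies in $S_t$ exactly when it matches a right sibling of a node on the path to leaf $t$. So each $S_t$ is a disjoint union of $k=r^2$ linear sets, some of them empty.

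A name has $2n$ bits and encodes a pair $(t,p)$ with $1\le t\le2^n$ and $p\in\{\pm1\}^n$. Draw independent uniform *passwords* $p_1,\dots,p_N$. The name $(t,p_t)$ has level $t$, and all other names have level $0$. Lemma 1 gives a GAN with $\Delta\ge cn^{-5}$.

**The oracles:** The *height* of a generator is the level of its name. The height of a discriminator $v$ is the rank of $\lfloor v\rceil$. The discriminator oracle returns $s^{(t+1)}$, with $t$ as in (D). The generator oracle returns $(t,p_t)$, where $t$ is the larger of $1$ and the greatest height in the query. This is valid by (G). By (2) and (a), the answer to a first-order query is determined by the queried point and its two heights.

**Progress is slow:** Order the strategies that the algorithm lists. For $i<N$, let $E_i$ be the event that the $i$-th has height greater than $i$. Let $I_i$ consist of the algorithm's coins, the passwords $p_1,\dots,p_i$, and the keys on the paths to leaves $1,\dots,i$.

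If none of $E_1,\dots,E_{i-1}$ occurs, all earlier heights are below $i$. They can then be computed from $I_i$ by assuming that no other key or password is matched. All earlier answers can therefore be computed from $I_i$ too. On this event, the $i$-th strategy equals a fixed function of $I_i$.

Consider the value of that function. If it is a generator, its height exceeds $i$ with probability at most $2^{-n}\le r/Q$. If it is a discriminator, height greater than $i$ requires matching a right sibling of a node on the path to leaf $i$. The keys of these siblings are independent of $I_i$, and a block belongs to at most one of the $r$ subsets. Each depth thus contributes probability at most $1/Q$.

So $E_i$ is the first event to occur with probability at most $r/Q$. If the cost is at most $\min\{N-1,Q/(2r)\}$, then with probability at least $1/2$ no listed strategy has height $N$, and the algorithm fails by (E). Some fixed choice of keys and passwords has at least this failure probability. Since $Q=(r-1)!$, the bound is $n^{(1/2-o(1))\sqrt n}$. ∎

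### 4.2 Proof of Theorem 2

Suppose $\mathrm{val}$ takes values in $\{0,\dots,2^p-1\}$ with $p\ge1$. Put $N=2^{p+1}-1$. Names are the strings $y$. Set $\mathrm{lev}(y)=N$ if $y$ is a solution, and $\mathrm{lev}(y)=\mathrm{val}(y)+1$ otherwise.

Compute $\mathrm{lev}$ by a circuit with $n$ wires, including $p+1$ distinct output wires. Use a constant-true wire and half adders, each of which outputs the AND and the XOR of its two inputs. Encode true as $+1$ and false as $-1$. The *transcript* of $y$ is its vector of wire values.

Take $R=1$, $q=8$ and $P=\{\pm1\}^n$. Transcripts form a linear set:

- The equations $4(s_l+1)\equiv0$ force $s_l=\pm1$, and one further equation fixes the constant wire.
- A half adder with input wires $a,b$, AND wire $e$ and XOR wire $f$ is correct exactly when $s_a+s_b-2s_e-s_f-1=0$. The left side lies in $[-6,4]$, so this is equivalent to the equation modulo $8$.

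Let $S_t$ be the set of transcripts whose output exceeds $t$. Splitting by the highest bit at which the output differs from $t$ writes $S_t$ as a disjoint union of $k=p+1\le n$ linear sets. A solution exists, so this is a ladder, and Lemma 1 gives $\Delta\ge cn^{-5/2}$. Its matrices are computable from $t$ in polynomial time, so the generator built in Section 4.4 is a polynomial-size circuit.

Given a generator mixture, find its highest-level name $y$ that is not a solution, and return the transcript of $\mathrm{next}(y)$. If there is no such name, return any transcript. This is a best response by (D).

Given a discriminator mixture, round its points and keep those that are transcripts. Return the input of one with the highest output, or any name if none remains. This is a best response by (G).

By (E), every $\Delta/3$-MNE contains a generator whose name is a solution. ∎

### 4.3 Proof of Theorem 3

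The size bounds give $-2\Lambda^2\le M\le0$. Rescale $M$ to take values in $[0,1]$, which divides $\varepsilon$ by $2\Lambda^2$. Write $f_\mu=M(\mu,\cdot)$. We use the GAN structure only through the next lemma, proved in Appendix A.1.

**Lemma 2.** *For $\delta\in(0,1)$ one can construct, without queries, a set $V\subseteq\mathcal K_2$, a map $\pi:\mathcal K_2\to V$, and a set $\mathcal F$ of functions on $V$, with*
$$|V|\le(3\Lambda^2/\delta)^n,\qquad\log|\mathcal F|\le(\Lambda/\delta)^{O(1)}.$$
*For every mixture $\mu$, we have $|f_\mu-f_\mu\circ\pi|\le\delta$, and some $f\in\mathcal F$ has $|f-f_\mu|\le\delta$ on $V$.*

In this section, set
$$r=\lceil\sqrt n\rceil,\quad m=\lceil4r/\varepsilon\rceil,\quad\delta=\tfrac1{4m},\quad Q=\lfloor|V|^{1/r}\rfloor+1,\quad H=\lfloor\log_2|\mathcal F|\rfloor+1 .$$

Fix a target $\theta\in[0,1]$. For a nonempty $W\subseteq V$, the subroutine $\mathrm{Respond}(W)$ runs multiplicative weights on $W$ against the generator oracle. After $O(\delta^{-2}\log(2|W|))$ rounds, the average strategies satisfy
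$$\max_{v\in W}f_\mu(v)\le\min_uM(u,\nu)+\delta$$
(Freund and Schapire, 1999). If $f_\mu\le\theta$ on $W$, it returns $\mu$. Otherwise it *aborts* the whole run for this target, with a mixture $\nu$ such that $\min_uM(u,\nu)>\theta-\delta$.

---

**Algorithm 1:** $\mathrm{Defend}(\ell,X,W,\Phi,b)$

**Input:** $X,W\subseteq V$ with $|X|<Q^\ell$ and $W\ne\emptyset$, and a nonnegative combination $\Phi$ of functions $M(u,\cdot)$ with $\Phi\le b$ on $\mathcal K_2$.

1. If $\ell=0$, let $\mu=\mathrm{Respond}(W)$ and query a maximizer $v$ of $\Phi+f_\mu$. Return $\mu$ if the maximum is at most $b+\theta$. Otherwise return $v$.
2. For $f\in\mathcal F$, let $X_f=\{v\in X:f(v)>\theta+\delta\}$. Call $f$ *small* if $|X_f|\le|X|/(2Q)$. Add at most $2QH$ points to $W$ to obtain a set $W'$ that meets $X_f$ whenever $f$ is not small.
3. For $j=0,\dots,m-1$, let $\mathcal C$ be the set of small functions, and put
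$$\Phi_j=m\Phi+\sum_{i=1}^jf_{\mu_i},\qquad b_j=mb+2+j\Big(\theta+\frac{2(\ell-1)}m\Big).$$
Repeat the following until $\mu_{j+1}$ is defined.
   - Let $X'$ be the set of points lying in $X_f$ for more than half of the $f\in\mathcal C$. Call $\mathrm{Defend}(\ell-1,X',W',\Phi_j,b_j)$.
   - If it returns a mixture, let this be $\mu_{j+1}$.
   - If it returns a point $v$ with $\pi(v)\notin X$, return $v$.
   - If it returns a point $v$ with $\pi(v)\in X$, delete from $\mathcal C$ every $f$ with $\pi(v)\notin X_f$.
4. Return $\mu=\frac1m\sum_{i=1}^m\mu_i$.

---

**Lemma 3.** *Algorithm 1 makes at most $mH$ direct recursive calls. Unless the run aborts, it returns one of the following:*

- *(i) a mixture $\mu$ with $f_\mu\le\theta$ on $W$ and $\Phi+f_\mu\le b+\theta+2\ell/m$ on $\mathcal K_2$;*
- *(ii) a point $v$ with $\pi(v)\notin X$ and $\Phi(v)\ge b-1$.*

The proof is in Section 4.5. Run $\mathrm{Defend}(r,V,W,0,0)$, with any singleton $W$, for $\theta=0,\delta,2\delta,\dots$ until a run does not abort. This happens by $\theta=1$.

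Outcome (ii) is impossible for $X=V$, so we obtain $\mu$ with $\max f_\mu\le\theta+2r/m$. The preceding run gave $\nu$ with $\min_uM(u,\nu)\ge\theta-2\delta$. If $\theta=0$, every $\nu$ has this property. Since $2r/m+2\delta\le\varepsilon$, the pair is an $\varepsilon$-MNE.

There are at most $(4m+1)(mH)^r$ calls with $\ell=0$. In each, $|W|\le1+2rQH$, and $\Phi$ combines at most $rm$ mixtures, each an average of at most $m^r$ outputs of Respond. The total cost is therefore $(\Lambda/\varepsilon)^{O(\sqrt n)}$. ∎

### 4.4 Proof of Lemma 1

We use the convention $\hat f(\tau)=\int f(y)e^{\mathrm i\tau y}\,dy$.

**A frequency that the activation detects:** The function $\psi=\log(1-h)$ is Lipschitz, nonpositive and nonconstant. Let $\zeta>0$ be a random variable with a smooth density, supported so close to $1$ that $\tilde\psi(y)=\mathbb E\psi(\zeta y)$ is nonconstant.

The function $\kappa(y)=\mathbb E[\zeta^{-1}e^{-\mathrm iy/\zeta}]$ is the Fourier transform of a smooth compactly supported function, so it decays faster than any power. Hence
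$$\Psi(\tau)=\int\psi(y)\kappa(\tau y)\,dy$$
is continuous for $\tau\ne0$, and $\Psi(-\tau)=\overline{\Psi(\tau)}$. If $\hat f$ is smooth with compact support in $\mathbb R\setminus\{0\}$, Fourier inversion and Fubini's theorem give
$$\int\tilde\psi f=\int\psi(y)\,\mathbb E[\zeta^{-1}f(y/\zeta)]\,dy=\frac1{2\pi}\int\Psi\hat f.\tag{3}$$

Suppose $\Psi$ vanished identically. The distributional Fourier transform of $\tilde\psi$ would be supported at $0$, so $\tilde\psi$ would be a polynomial. A Lipschitz polynomial that is bounded above is constant, a contradiction.

Replacing $\zeta$ by $a\zeta$ turns $\Psi(\tau)$ into $\Psi(\tau/a)/a$, so we may assume $\Psi(1)\ne0$. Fix $\alpha$ and $0<\eta_0\le1/10$ such that
$$\operatorname{Re}\big(e^{\mathrm i\alpha}\Psi(\tau)\big)\ge c\qquad\text{for }|\tau-1|\le\eta_0.\tag{4}$$

**Testing one linear set:** Let $\gamma$ be the self-convolution of a smooth, even, nonnegative function supported in $(-\frac12,\frac12)$, normalized so that $\gamma(0)=1$. It is a nonnegative characteristic function that vanishes outside $(-1,1)$. Put $\eta=\eta_0/R$, and let $g$ be the probability density with $\hat g(\tau)=\gamma(\tau/\eta)$.

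Let $F_D(y)=\sum_j(1-|j|/D)_+e^{\mathrm ijy}\ge0$ be the Fejér kernel. Put $D_0=2$ and $D_1=\dots=D_n=2nR$.

Given an integer matrix $A$, draw a uniform vector $o$ over $\mathbb Z_q$ and set $\phi=\frac{2\pi}qA^\top o+(\alpha,0,\dots,0)$. Given $\phi$, draw $Y_0,\dots,Y_n$ independently, with densities $g(y)F_{D_l}(y-\phi_l)$. The Fourier transform of the $l$-th is
$$\sum_j(1-|j|/D_l)_+\,e^{\mathrm ij\phi_l}\,\hat g(\tau-j).$$
Near $\tau=0$ this equals $\hat g$. So these are probability densities, with mean zero and variance $O(R^2)$. Consequently $\mathbb E|w^\top Y|=O(R\|w\|)$ for every vector $w$.

Averaging over $o$ gives
$$\mathbb Ee^{\mathrm i\tau\bar v^\top Y}=\sum_{j\in\mathbb Z^{n+1}:\,Aj\equiv0}e^{\mathrm i\alpha j_0}\prod_{l=0}^n(1-|j_l|/D_l)_+\,\hat g(\tau\bar v_l-j_l).\tag{5}$$

Let $\bar v=(1,v)$ with $\|v\|_\infty<R+\frac12$, and let $s=\lfloor v\rceil$. A nonzero term has $j_0\in\{0,\pm1\}$ and $|\tau-j_0|<\eta$. It therefore has $|j_l-j_0v_l|<\eta(1+|v_l|)\le1/4$ for $l\ge1$. Only $j=0$ and $j=\pm\bar s$ can contribute, so
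$$\mathbb Ee^{\mathrm i\tau\bar v^\top Y}=\prod_{l=0}^n\hat g(\tau\bar v_l)+\mathbf 1[A\bar s\equiv0]\,\frac{e^{\mathrm i\alpha}\Gamma_v(\tau)+e^{-\mathrm i\alpha}\Gamma_v(-\tau)}2,$$
where
$$\Gamma_v(\tau)=\hat g(\tau-1)\prod_{l=1}^n(1-|s_l|/D_l)\,\hat g(\tau v_l-s_l)\ge0 .$$

The first summand is the characteristic function of $\bar v^\top Y'$, where $Y'$ has independent coordinates with density $g$. Put $B_0(v)=\mathbb E\tilde\psi(\bar v^\top Y')$. Take $\zeta$ independent of $Y$ and apply (3) to the second summand:
$$\mathbb E\psi(\zeta\bar v^\top Y)=B_0(v)+\mathbf 1[A\bar s\equiv0]\,\beta_0(v),\qquad\beta_0(v)=\frac1{2\pi}\int\operatorname{Re}(e^{\mathrm i\alpha}\Psi)\,\Gamma_v.\tag{6}$$

By (4), $0\le\beta_0\le O(1)$. Also $\beta_0(v)=0$ unless $\|v-s\|_\infty\le1/4$. Both $B_0$ and $\beta_0$ are invariant under signed permutations.

For $v=s\in\mathcal Z$, the Fejér coefficients in $\Gamma_s$ have product at least $1/2$. Since $1-O(y^2)\le\gamma(y)\le1$,
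$$\Gamma_s(\tau)\ge\tfrac12\Big(1-O\big(nR^2(\tau-1)^2/\eta^2\big)\Big).$$
This is at least $1/4$ on an interval of length $c\eta/(R\sqrt n)$. Hence $\beta_0(s)\ge c/(R^2\sqrt n)$.

**Pushing the weights to $P$:** Choose $\chi\in\{\log h,\log(1-h)\}$ that is not concave. Some mollification of $\chi$ is not concave, because a pointwise limit of concave functions is concave. So there are a bounded random variable $\xi$ and a constant $a>0$ such that $y\mapsto\mathbb E\chi(\xi+y)$ has second derivative at least $c$ on $[-a,a]$.

Let $X^*$ have zeroth coordinate $\xi$, one uniformly chosen other coordinate equal to $\pm a/R$ with a uniform sign, and zeros elsewhere. Then $U(v)=\mathbb E\chi(\bar v^\top X^*)$ is $O(1)$-Lipschitz, constant on $P$, and $c/(nR^2)$-strongly convex on $[-R,R]^n$.

Write $v\in\mathcal K_2$ as a convex combination $\sum_{p\in P}w_pp$, and let $s\in P$ be nearest to $v$. Distinct integer points are at distance at least $1$, so $\|p-s\|\le\|p-s\|^2\le4\|p-v\|^2$ for every $p\in P$. Averaging gives $\|v-s\|\le4\sum_pw_p\|p-v\|^2$. Strong convexity now yields
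$$U(s)-U(v)=\sum_pw_pU(p)-U(v)\ge\frac c{nR^2}\|v-s\|.\tag{7}$$

**The game:** If $\chi=\log h$, let the data be $X^*$ and define the *filler* to be $0$. Otherwise let the data be $0$ and the filler be $X^*$.

With probability $1-\lambda$, the generator outputs the filler. With probability $\lambda$, it draws $t(u)$, chooses one of the $k$ matrices describing $S_{t(u)}$ uniformly, and outputs the corresponding $\zeta Y$. Thus
$$M(u,v)=\text{const}+\tfrac{\lambda'}2U(v)+\tfrac\lambda2\,\mathbb E\psi(\zeta\bar v^\top Y),\qquad\lambda'\in\{1,1-\lambda\}.$$

The $k$ linear sets are disjoint, so (6) gives (2) with $\beta=\lambda\beta_0/(2k)$. This proves (a).

The last expectation is $O(R)$-Lipschitz in $v$. Take $\lambda$ to be a sufficiently small constant multiple of $1/(nR^3)$. Then (7) gives (c), and the invariance and lower bound above give (b). The objective is $O(1)$-Lipschitz in $v$. It is also $O(1)$-Lipschitz in $u$, because the probability in (2) is $2$-Lipschitz.

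To implement the generator, let $z$ contain its coins, $o$, $\zeta$ and the filler. Let it also contain one independent sample of $Y_l$ for each $l$ and each of the $q$ possible phases modulo $2\pi$. The circuit computes $t(u)$ and $A^\top o\bmod q$, selects the corresponding samples, and scales them by $\zeta$. ∎

### 4.5 Proof of Lemma 3

We use induction on $\ell$. For $\ell=0$, the set $X$ is empty. If the maximum exceeds $b+\theta$, then $\Phi(v)\ge b-1$ because $f_\mu\le1$. So the claim holds.

Let $\ell\ge1$. The set $W'$ exists: a uniform sample of $2QH$ points of $X$ misses a given non-small $X_f$ with probability at most $e^{-H}<1/|\mathcal F|$.

Every recursive call has valid input. Double counting gives $|X'|\le|X|/Q<Q^{\ell-1}$. The bound $\Phi_j\le b_j$ holds for $j=0$, and outcome (i) carries it from $j$ to $j+1$.

If all $m$ mixtures are found, dividing $\Phi_m\le b_m$ by $m$ gives $\Phi+f_\mu\le b+\theta+2\ell/m$. Each $f_{\mu_i}$ is at most $\theta$ on $W'\supseteq W$, so (i) holds.

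Suppose a recursive call returns a point $v$. Then
$$m\Phi(v)+\sum_{i=1}^jf_{\mu_i}(v)\ge b_j-1\ge mb+1+j\theta.\tag{8}$$
The sum is at most $m$, so $\Phi(v)\ge b-1$. If $\pi(v)\notin X$, this proves (ii).

Suppose instead that $\pi(v)\in X$. Since $\Phi\le b$, inequality (8) forces $j\ge1$. It also shows that the average $\bar f$ of $f_{\mu_1},\dots,f_{\mu_j}$ has $\bar f(v)\ge\theta+4\delta$. Fix $f^*\in\mathcal F$ within $\delta$ of $\bar f$ on $V$. This choice does not change while $j$ is fixed.

We have $f^*\le\theta+\delta$ on $W'$, so $W'$ misses $X_{f^*}$ and $f^*$ is small. Also $f^*(\pi(v))\ge\theta+2\delta$, so $f^*$ is never deleted from $\mathcal C$. Since $\pi(v)\notin X'$, each deletion step removes at least half of $\mathcal C$. There are therefore at most $H-1$ such steps, and at most $H$ calls for each $j$. ∎

## 5 Conclusion

For a one-neuron discriminator, the concavity condition behind Chekhov GAN is exactly what allows an efficient reduction from equilibria to best responses. Without it, the oracle cost is $n^{\Theta(\sqrt n)}$ and the explicit problem is PLS-hard.

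Our lower bounds choose how the oracles break ties, and Theorem 2 fixes one weight of the neuron. Theorem 3 needs exact best responses and does not bound running time. It remains open whether the lower bounds persist for wide networks in which every weight is free to move.

## A Remaining Proofs

### A.1 Proof of Lemma 2

We work before rescaling, which only shrinks errors. Let $V$ be a maximal $\delta/\Lambda$-separated subset of $\mathcal K_2$, and let $\pi$ map to a nearest point. The volume bound gives the claimed size, and the Lipschitz bound gives $|f_\mu-f_\mu\circ\pi|\le\delta$.

We approximate each of the two expectations defining $f_\mu$ in three steps. Each step has error at most $\delta/3$ on $V$.

1. Replace $x$ by $0$ whenever $\|x\|>D:=3\Lambda^3/\delta$. The error is at most $\Lambda\,\mathbb E\|x\|^2/D\le\delta/3$.
2. Round $x$ to a fixed $\delta/(3\Lambda)$-net of the ball of radius $D$. The net has at most $(9\Lambda D/\delta)^d$ points.
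3. Replace the resulting law by the uniform law on a list of $J=O((\Lambda D/\delta)^2\log(2|V|))$ net points. Such a list exists by Hoeffding's inequality and a union bound over $V$.

Let $\mathcal F$ contain the objective (1) for every pair of lists of $J$ net points. Then $\log|\mathcal F|\le2Jd\log(9\Lambda D/\delta)=(\Lambda/\delta)^{O(1)}$. ∎

### A.2 Proof of Proposition 1

Use the ladder of Section 4.1 with $P_0=\{\pm1\}^p$, $p=\lceil2r\log_2r\rceil$, $n=rp$ and $R=1$.

The matrix for a node of depth $\ell$ imposes $j_l\equiv a_lj_0$ on the first $\ell$ blocks, where the $a_l$ are the entries of the keys on its path. Describe every $S_t$ using exactly $r$ matrices of each depth. Fill the unused places at depth $\ell$ with the system that imposes $j_0\equiv0$, and $j_l\equiv0$ on the first $\ell$ blocks. Its linear set is empty.

Apply Lemma 1, taking $h(y)=\sigma(\max\{y,0\}-1)$ in case (b). Since $k=r^2\le n$, we have $\Delta\ge cn^{-5/2}$.

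**The extra weights:** Write $\bar v=(v_0,v)$. In case (a), put $\omega=v_0$ and $\omega^*=1$. In case (b), put $\omega=(v_0,a,b)$ and $\omega^*=(1,1,-1)$. At $\omega=\omega^*$ we recover the one-neuron GAN. Its objective is $O(1)$-Lipschitz in $\omega$, because $X^*$ is bounded and $\lambda\,\mathbb E|\bar v^\top Y|=O(1)$.

There are real and generated laws on the $x_0$-axis whose GAN objective satisfies
$$M_0(\omega)\le M_0(\omega^*)-c\|\omega-\omega^*\| .$$

- In case (a), let the real $x_0$ be a standard exponential variable and the generated $x_0$ its negative. Then $M_0$ is nondecreasing. Its derivative at $1$ is positive because $h$ is nonconstant.
- In case (b), use the points $3$ and $0$. Then $2M_0=\log\sigma(3y+b)+\log\sigma(-b)$, where $y=a\max\{v_0,0\}$. Its slope in $y$ is at least $c$, and $1-y\ge\frac12\max\{1-a,1-v_0\}$. At $y=1$, its slope in $b$ is at most $\sigma(-2)-\sigma(-1)<0$.

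Mix these laws into the data and every generator, with a constant probability sufficiently close to $1$. Moving $\omega$ to $\omega^*$ then never lowers the payoff. So (D) and (E) still hold, with $\Delta$ reduced by a constant factor.

**Queries away from $\omega^*$:** The payoff depends on the keys only through the law of $\bar v^\top Y$. This law is given by (5), which holds for every $\bar v$. After averaging over the $k$ matrices, the terms with $j_0=0$ depend on neither the level nor the keys, by our choice of matrices.

The other terms come from vectors $\pm(1,s)$ with $\|s\|_\infty<2n$ that lie within $\ell_\infty$-distance $\eta$ of $\mathbb R\bar v$. Call these $s$ *relevant*. If two such vectors $(1,s)$ agree at a coordinate where $|\bar v_l|$ is largest, they differ by at most $4\eta<1$ everywhere and hence coincide. So at most $4n$ points are relevant.

Define ranks by comparing blocks with keys modulo $q$. Let the height of a discriminator be the largest rank of a relevant point, or $0$ if there is none. Its payoff at each level is determined by these ranks, and is the same for all levels at or above its height. The generator oracle can therefore return a best response whose level is computed from the ranks and is at most the greatest height in the query.

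The ranks and the generator's height also determine first-order answers. Near $\bar v\ne0$, no new point becomes relevant. At $\bar v=0$, partial derivatives involve only the coordinate axes, where the only relevant point is $s=0$, of rank $0$.

The progress argument of Section 4.1 now applies with $4nr/Q$ in place of $r/Q$. Since $Q\ge r^{2r-1}$, for large $r$ the cost is at least
$$\min\{N-1,\;Q/(8nr)\}=r^r-1=2^{\Omega(\sqrt{n\log n})}.\qquad∎$$
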